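\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\TV}{\mathrm{TV}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\Lik}{Lik}

\title{The Exact Cold-start Mixing Time of Multiple-try Metropolis\\
with Bounded Weights for Two-block Community Detection}
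\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On strongly unimodal model spaces, the multiple-try Metropolis (MTM) algorithm with $N$ trials can improve the mixing time bound of the Metropolis-Hastings (MH) algorithm by a factor of $N$. We determine its actual gain in a community detection problem when the chain starts from uniformly random labels and flips one label at a time. The model is a stochastic block model with $p$ nodes, two equal communities, logarithmic degrees above the exact recovery threshold, and uniform priors on one within-block and one between-block edge probability. We prove that MH mixes in order $p^2/\log p$ steps, and that its total variation distance converges to the survival function of an explicit one-dimensional diffusion. MTM with a bounded, non-decreasing, locally balanced weight function has the same limit for every choice of $N$, and unbounded weight functions of this class cannot do better. The extra trials therefore give no speed-up, not even by a constant factor. We also prove that every reversible single-flip sampler needs at least order $p^2/\log^3p$ steps.
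\end{abstract}

\section{Introduction}\label{sec:intro}

Posterior computation for Bayesian model selection usually relies on a Metropolis-Hastings (MH) algorithm that makes one small change to the model at a time. The multiple-try Metropolis (MTM) algorithm \cite{LLW} examines $N$ such changes in each iteration. The trials can be evaluated in parallel, so the practical question is how many iterations they save.

Chang, Lee, Luo, Sang and Zhou \cite{CLLSZ} addressed this question with locally balanced weight functions; see also \cite{Zanella,GMZ}. They assumed that every model except the mode has a neighbor with much larger posterior probability, as in \cite{YWJ}. Under a growth condition on $N$, they obtained a mixing time bound $N$ times smaller than the bound for MH. Related bounds for informed samplers are given in \cite{CZ}. In the other direction, the spectral gap can improve by at most a factor of $N$ \cite{PZ,CPW}, and by much less for Gaussian proposals on smooth, strongly log-concave targets \cite{PZ}. These results do not determine the true ratio of the two mixing times on a given posterior.

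Community detection with a stochastic block model (SBM) is one of the two main examples of \cite{CLLSZ}, where it is studied by simulation from a start correlated with the truth. The mixing theory of Zhuo and Gao \cite{ZG} also needs an informative start. For logarithmic degrees, it gives a bound $O(p^3\log p)$ for MH applied to a suitable power of the posterior. For constant degrees and strong enough signal, Liu et al.\ \cite{LMRRW} showed that Glauber dynamics on a tempered model reaches a positive correlation with the truth in polynomial time from any start. Slow mixing from bad starts has been proved for chains based on modularity \cite{BGH}. We know of no earlier result giving the order of the mixing time of a posterior sampler for the SBM from random labels.

We solve this problem for two equal communities with logarithmic degrees above the exact recovery threshold, under the prior of Section~\ref{subsec:sbm}. Our contributions are as follows.
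\begin{enumerate}[1)]
\item We find the mixing time of MH from uniformly random labels. It has order $p^2/\log p$, and we obtain the leading constant and the whole limiting total variation profile.
\item We prove that MTM with a bounded non-decreasing balancing function has the same profile for every $N$. For unbounded non-decreasing balancing functions, this profile is a lower bound.
\item We prove that no reversible single-flip sampler improves on MH by more than a factor $O(\log^2p)$. This covers arbitrary weight functions, correlated trials and informed proposals.
\end{enumerate}

\section{Preliminary}\label{sec:prelim}

\subsection{Notation}

The state space is $\{\pm1\}^p$. We write $z^i$ for $z$ with its $i$-th label flipped, and $\nabla_if(z)=f(z^i)-f(z)$. The symbol $\E_z$ denotes the average over uniform $z$, and $\|\cdot\|$ is the Euclidean or operator norm. All limits are taken as $p\to\infty$. We abbreviate ``with probability tending to one'' by w.h.p.

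\subsection{Stochastic block model}\label{subsec:sbm}

Let $p$ be even, and let the true labels $\sigma\in\{\pm1\}^p$ satisfy $\sum_i\sigma_i=0$. The entries $A_{ij}$, $i<j$, of the adjacency matrix are independent Bernoulli variables, with mean $a$ if $\sigma_i=\sigma_j$ and mean $b$ otherwise. We assume throughout that
\begin{equation}\label{eq:regime}
a=a_0\frac{\log p}{p},\qquad b=b_0\frac{\log p}{p},\qquad a_0>b_0>0\text{ fixed},\qquad
\mathrm{CH}=\frac{(\sqrt{a_0}-\sqrt{b_0})^2}{2}>1 .
\end{equation}
The value $\mathrm{CH}=1$ is the exact recovery threshold \cite{ABH,MNS2}.

The prior makes $z$ uniform on $\{\pm1\}^p$. The within-block probability $Q_+$ and the between-block probability $Q_-$ are independent and uniform on $[0,1]$. Let $n_\pm(z)$ be the number of pairs $i<j$ with $z_iz_j=\pm1$, and let $e_\pm(z)$ be the number of edges among them. Integrating out $Q_\pm$ gives the target distribution
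\begin{equation}\label{eq:posterior}
\pi(z)\propto B(1+e_+,\,1+n_+-e_+)\,B(1+e_-,\,1+n_--e_-),
\end{equation}
where $B$ is the beta function. This prior differs from that of \cite{CLLSZ,ZG} in two ways: the blocks share one within-block parameter, and the block sizes are not restricted.

\subsection{Multiple-try Metropolis algorithm}

A \emph{balancing function} is a function $h\colon(0,\infty)\to(0,\infty)$ with $h(u)=uh(1/u)$. We normalize $h(1)=1$. Bounded examples are $\min\{1,u\}$ and $2u/(1+u)$, and unbounded examples are $\sqrt u$ and $\max\{1,u\}$.

Put $w(y\mid z)=h(\pi(y)/\pi(z))$. From $z$, the algorithm of \cite{CLLSZ} draws $N$ independent uniform single flips $y_1,\dots,y_N$ and selects one of them, $y$, with probability proportional to its weight. It then draws $N-1$ independent uniform single flips $z^\star_l$ of $y$, and accepts $y$ with probability
\[
\min\Big\{1,\ \frac{\sum_{l\le N}w(y_l\mid z)}{w(z\mid y)+\sum_{l<N}w(z^\star_l\mid y)}\Big\}.
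\]
The resulting kernel $\bP_{\rm MTM}$ is $\pi$-reversible, and $N=1$ gives MH. By exchangeability of the trials,
\begin{equation}\label{eq:kernel}
\alpha_i(z):=p\,\bP_{\rm MTM}(z,z^i)
=N\,\E\,\frac{w(z^i\mid z)}{\max\{w(z^i\mid z)+S,\ w(z\mid z^i)+S'\}},
\end{equation}
where $S$ and $S'$ are the total weights of $N-1$ independent trials from $z$ and from $z^i$.

\subsection{Mixing time from a cold start}

As in \cite{CLLSZ}, we use the lazy kernel $\bP=(\bI+\bP_{\rm MTM})/2$. Let $(z_t)$ be this chain with $z_0$ uniform on $\{\pm1\}^p$. Given the graph, let $\TV(t)$ be the total variation distance between the law of $z_t$ and $\pi$. The \emph{cold-start mixing time} is $t_{\rm cold}(\epsilon)=\min\{t:\TV(t)\le\epsilon\}$.

\section{Main result}\label{sec:main}

\subsection{The mixing profile with locally balanced weight functions}

We first explain where the time scale comes from. Put
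\begin{equation}\label{eq:scales}
q=\frac{a+b}{2},\qquad d=pq,\qquad s=\frac{p(a-b)}{2},\qquad \kappa=\frac{pd}{2s^2},\qquad
T=\frac{p\kappa}{2}=\frac{a_0+b_0}{2(a_0-b_0)^2}\,\frac{p^2}{\log p},
\end{equation}
and measure the assortativity of a labeling by
\[
X(z)=\frac1{s\kappa}\sum_{i<j}(A_{ij}-q)z_iz_j .
\]
For uniform labels, $X$ is approximately normal with variance $1/\kappa$. On the other hand, $\log\pi(z)$ is approximately $\kappa X^2/2$ plus a constant. The two quadratic terms cancel, so $X$ moves diffusively and needs about $T$ steps to travel a unit distance. The communities begin to attract the chain only when $X$ reaches $1$. Until then almost all trials have nearly equal weight, and choosing among them achieves nothing.

What remains after the cancellation is the density
\[
\rho(x)=(1-x)^{-1/2}e^{-x/2-x^2/4},\qquad x<1 .
\]
Let $Y$ be the diffusion with generator $f\mapsto(\rho f')'/\rho$, that is,
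\begin{equation}\label{eq:sde}
dY_t=\frac{Y_t^2}{2(1-Y_t)}\,dt+\sqrt2\,dB_t,\qquad Y_0=0,
\end{equation}
and let $\tau$ be its hitting time of $1$. Both $\rho$ and $1/\rho$ are integrable near $1$, and $\int_{-\infty}^01/\rho=\infty$. By the theory of one-dimensional diffusions \cite{IM}, $\tau$ is finite, and $\Pb(\tau>t)$ decreases continuously and strictly from $1$ to $0$.

\begin{theorem}\label{thm:main}
Assume \eqref{eq:regime} and let $\pi$ be given by \eqref{eq:posterior}. Let $h$ be a fixed non-decreasing balancing function, and let $N=N(p)\ge1$ be arbitrary. The following hold for every $t>0$, in probability over the graph.
\begin{enumerate}[(i)]
\item $\TV(\lfloor tT\rfloor)\ge\Pb(\tau>t)-o(1)$.
\item If $h$ is bounded or $N=1$, then $\TV(\lfloor tT\rfloor)\to\Pb(\tau>t)$.
\end{enumerate}
\end{theorem}

\begin{remark}[No gain from the trials]
Fix $\epsilon\in(0,1)$ and define $t_\epsilon$ by $\Pb(\tau>t_\epsilon)=\epsilon$. In case (ii), $t_{\rm cold}(\epsilon)=(t_\epsilon+o(1))T$, so there is no cutoff. The ratio of the cold-start mixing times of MTM and MH tends to $1$ for bounded $h$, and is at least $1-o(1)$ for unbounded $h$. This is compatible with \cite[Theorem 1]{CLLSZ}, whose unimodality condition fails here: at a typical labeling, all single-flip posterior ratios are $1+o(1)$.
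\end{remark}

\textit{Sketch of the proof.} The full proof is in Appendices~\ref{app:static}--\ref{app:main}. We restore the parameters $Q_\pm$, which writes $\pi$ as a mixture of Ising models with a rescaled inverse temperature $x\approx X$. We then study the resolvent of the chain on the time scale $T$. For $x<1$, each Ising model satisfies a Poincar\'e inequality and has weight proportional to $\rho(x)$. This gives the equation of the diffusion. For $x>1$, the uncorrelated labelings form a saddle, and a Hardy-type inequality shows that the chain leaves it in time $o(T)$. The delicate region is $x\approx1$, where we must rule out traps at every scale of the overlap with $\sigma$. We do so by showing that a large overlap pushes $x$ upward. Once the normalized overlap exceeds $d^{-0.3}$, a drift argument brings the chain to $\pm\sigma$ within $p\log^2p$ steps.

Several tools are borrowed. The second moment calculation follows \cite{ALR,MNS1}, and the function $\rho$ already appears in \cite{MNS1} as a limiting second moment. The Poincar\'e inequality uses the Bochner method of \cite{BCDP} and is close to the spectral criterion of \cite{EKZ}. Gaussian decompositions of Ising models are used as in \cite{BB}. Their combination with bounds on entropy production is the idea of \cite{LMRRW}.

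\subsection{Other choices of weights and trials}

One may hope to do better by giving up local balance or by correlating the trials. The next result limits all such attempts.

\begin{theorem}\label{thm:all}
Assume \eqref{eq:regime} and let $\pi$ be given by \eqref{eq:posterior}. There is $c>0$, depending only on $a_0$ and $b_0$, such that the following holds w.h.p. Every $\pi$-reversible Markov chain that changes at most one label per step, started from the uniform distribution, is at total variation distance $1-o(1)$ from $\pi$ at all times $t\le cp^2/\log^3p$.
\end{theorem}

The kernel may depend on the graph in any way, and the $o(1)$ term is uniform over kernels. The proof is in Appendix~\ref{app:all}.

\section{Discussion}

In this model the cold-start cost of a single-flip sampler is nearly quadratic in $p$, although the graph has only order $p\log p$ edges. By Theorem~\ref{thm:all}, a polynomial improvement for this target requires a better start, moves that change several labels, or a non-reversible chain. The effect is hard to see in small experiments. For the values $p=1000$, $a=0.07$, $b=0.01$ used in \cite{CLLSZ}, we have $T\approx1.1\times10^4$, which is still comparable to $p\log p$.

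Some questions remain open. For unbounded $h$ and $N>1$ we have proved only a lower bound. We have not treated worst-case starts, separate within-block parameters, or more than two communities.

\newpage
\appendix
\begin{center}\LARGE\textbf{Appendices}\end{center}

Appendix~\ref{app:static} contains estimates on the posterior, and Appendix~\ref{app:ising} proves three inequalities for Ising models. Appendix~\ref{app:warm} treats the final approach to the true labels. Appendices~\ref{app:main} and~\ref{app:all} prove the two theorems.

The positive constants $c,C$ may depend on $a_0,b_0$ and on quantities declared fixed, but never on $p$ or $N$. A quantity is \emph{tiny} if it is $O(p^{-j})$ for every $j$. Note that $d\asymp s\asymp\log p$ and $\kappa\asymp p/d$.

\section{Estimates on the posterior}\label{app:static}

\subsection{The graph and the joint measure}

Put $\ell=\log^2p$ and $W=A-\E A$. Let $\bar A=W+\frac sp(\sigma\sigma^\top-\bI)$, whose off-diagonal entries are $A_{ij}-q$. Define
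\[
\xi=\frac{\sigma^\top z}{\sqrt p},\qquad m=\frac{\xi}{\sqrt p},\qquad \eta=\frac{\one^\top z}{\sqrt p},\qquad
H(z)=\frac{z^\top\bar Az}{2}=\frac{z^\top Wz+s(\xi^2-1)}{2}=s\kappa X(z).
\]
Gaussian linearization, the bound $\cosh t\le e^{t^2/2}$ and $\sigma\perp\one$ give
\begin{equation}\label{eq:subg}
\E_z\,e^{t(\xi^2+\eta^2)/2}\le(1-t)^{-1},\qquad 0\le t<1 .
\end{equation}
Put $\Gamma_i=\sigma_i(A\sigma)_i$, $\beta_*=\frac12\log(a/b)$ and $\epsilon_0=(\mathrm{CH}-1)/2$. Then w.h.p.
\begin{equation}\label{eq:graph}
\|W\|\le C\sqrt d,\qquad \max_i\sum_jA_{ij}\le Cd,\qquad |H(\one)|\le\ell\sqrt{pd},\qquad \sum_ie^{-\beta_*\Gamma_i}\le p^{-\epsilon_0}.
\end{equation}
The first bound is \cite[Theorem 5.2]{LR}, which holds for independent edges with probabilities $O(d/p)$ and $d\ge c\log p$. The others follow from the Chernoff, Chebyshev and Markov inequalities, since $\E e^{-\beta_*\Gamma_i}=p^{-\mathrm{CH}+o(1)}$. Deterministic estimates below assume \eqref{eq:graph}. Expectations over the graph are unconditional.

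We reparametrize $(Q_+,Q_-)$ by $\theta=(r,x)$, where
\[
r=\frac{Q_++Q_-}{2},\qquad x=s\beta,\qquad \beta=\frac12\log\frac{Q_+(1-Q_-)}{Q_-(1-Q_+)} .
\]
Put $\tilde q=(2\beta)^{-1}\log\{(1-Q_-)/(1-Q_+)\}$. By the mean value theorem, $\tilde q$ lies between $Q_-$ and $Q_+$. For small $\beta$ and $r$, Taylor expansion gives $\tilde q=r(1+O(\beta^2))$ and $\partial_\beta\tilde q=O(r|\beta|)$. Let $\Lik_0(r)$ be the likelihood of the Erd\H os--R\'enyi model with parameter $r$. Checking the cases $A_{ij}=0,1$ shows that the SBM likelihood is
\begin{equation}\label{eq:lik}
\Lik(z,\theta)=\Lik_0(r)\prod_{i<j}\frac{e^{J_{ij}z_iz_j}}{\cosh J_{ij}},\qquad J_{ij}=\beta(A_{ij}-\tilde q),\quad J_{ii}=0 .
\end{equation}
We write $F=Jz$ for the local fields, and decompose
\begin{equation}\label{eq:J}
J=J^\circ+\tfrac xp(\sigma\sigma^\top-\bI),\qquad J^\circ=\beta W+\tfrac\gamma p(\one\one^\top-\bI),\qquad \gamma=p\beta(q-\tilde q).
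\end{equation}
Our basic object is the finite measure
\[
\mu(z,d\theta)=2^{-p}\,\frac{s}{2q}\,\frac{\Lik(z,\theta)}{\int_0^1\Lik_0}\,dQ_+\,dQ_- .
\]
Its marginal $\mu(z)$ is proportional to $\pi(z)$. We write $Z(\theta)$ for the marginal density of $\theta$, and $\mu_\theta$ for the conditional law of $z$, which is the Ising model with interaction $J$.

Let $\cR=\{r:|r/q-1|\le1/d\}$ and $\pi_0=\Lik_0/\int_0^1\Lik_0$. By \eqref{eq:graph}, $\int_\cR\pi_0\to1$. For $r\in\cR$ and $x=O(\sqrt d)$ we have
\begin{equation}\label{eq:factor}
\mu(z,d\theta)=2^{-p}\pi_0(r)\,I_x(z)\,e^{\gamma\eta^2/2+\omega(\theta)}\,dr\,dx,\qquad
I_x(z)=\prod_{i<j}\{1+z_iz_j\tanh(\beta\bar A_{ij})\}.
\end{equation}
Here $\omega$ is the sum of $-\gamma/2$, of $\sum_{i<j}\log\{\cosh(\beta\bar A_{ij})/\cosh J_{ij}\}$, and of the logarithm of a Jacobian factor $(r/q)(1+O(\beta^2+q))$. Since $|q-\tilde q|\le Cq/d$, we get $\gamma=O(d^{-1/2})$ and $\omega=O(1)$. For bounded $x$, the functions $\gamma,\omega$ and their $x$-derivatives are $O(1/d)$.

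\subsection{The partition function}

\begin{lemma}\label{lem:Z}
Let $\cZ(x,y,\gamma)=\E_z[I_x(z)e^{y\xi^2/2+\gamma\eta^2/2}]$. In probability,
\[
\cZ(x,y,\gamma)\to e^{-x/2-x^2/4}\{(1-x-y)(1-\gamma)\}^{-1/2},
\]
together with first derivatives, uniformly on compact subsets of $\{x+y<1,\ |\gamma|<1\}$. In particular, $Z(\theta)=(1+o(1))\pi_0(r)\rho(x)$ uniformly for $r\in\cR$ and $x$ in compact subsets of $(-\infty,1)$. Moreover, for fixed $L,C_1>0$,
\begin{equation}\label{eq:tail}
\mu\big(r\in\cR,\ -C_1\sqrt d\le x\le-L\big)\to\int_{-\infty}^{-L}\rho\qquad\text{in probability.}
\end{equation}
\end{lemma}

\begin{proof}
Let $(x,y,\gamma)$ range over a compact set of complex values with $\mathrm{Re}(x+y)<1$ and $|\gamma|<1$. The variable $t_{ij}=\tanh(\beta\bar A_{ij})$ satisfies
\[
p\,\E t_{ij}=(x+\delta_1)\sigma_i\sigma_j+\delta_2,\qquad p\,\E|t_{ij}-\E t_{ij}|^2=\delta_3\sigma_i\sigma_j+\delta_4,
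\]
where $\delta_1,\delta_2=O(d|\beta|^3)$ and $\delta_3,\delta_4=O(d|\beta|^2)$. Expanding the logarithms of the products over pairs gives
\begin{align*}
\E I_x(z)&=\exp\{x(\xi^2-1)/2-x^2/4+o(1+\xi^2+\eta^2)\},\\
\E[I_x(z)\overline{I_x(z')}]&=\E I_x(z)\,\overline{\E I_x(z')}\,\exp\{o(1+\xi(zz')^2+\eta(zz')^2)\},
\end{align*}
where $zz'$ is the coordinatewise product. The pair $(\xi,\eta)$ converges in law to two independent standard normal variables. H\"older's inequality and \eqref{eq:subg} give uniform integrability. Hence $\E\cZ$ tends to the stated limit and $\E|\cZ|^2$ tends to its squared modulus, with locally uniform bounds. Since $\cZ$ is holomorphic, the mean value property and Cauchy's estimates turn this $L^2$ convergence into the first claim.

For $-C_1\sqrt d\le x\le0$, the same expansion gives $\E I_x(z)\le C\exp\{-x/2-x^2/4+o(\xi^2+\eta^2)\}$. So the part of \eqref{eq:tail} with $x\le-L'$ is bounded by a variable with mean at most $C\int_{-\infty}^{-L'}e^{-x/2-x^2/4}dx$. Apply the first claim on $[-L',-L]$ and let $L'\to\infty$.
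\end{proof}

\subsection{Sets that the chain does not visit}

We use the elementary bound
\begin{equation}\label{eq:beta}
\frac1{n+1}\le\frac{B(1+e,1+n-e)}{\max_QQ^e(1-Q)^{n-e}}\le1 .
\end{equation}
It gives $v_0(z):=2^{-p}/\mu(z)\le p^C$. For any $\pi$-reversible kernel $\bP$ and a uniform start, $z_t$ has density $\bP^tv_0\le p^C$ with respect to $\mu$. Given $z_t$, draw $\theta_t$ from its conditional law under $\mu$. Call a set of pairs \emph{negligible} if the probability that it contains $(z_t,\theta_t)$ is tiny, uniformly in $t$. Every set of tiny $\mu$-mass is negligible.

Call $z$ \emph{balanced} if $|\eta|\le0.9\sqrt p$. Then $n_\pm\ge cp^2$, and the estimates $\hat Q_\pm=e_\pm/n_\pm$ lie in $[b/2,2a]$ and satisfy
\begin{equation}\label{eq:mle}
\hat Q_\pm-q=\frac{H(\one)\pm H(z)}{2n_\pm},\qquad n_-=\frac{p^2-p\eta^2}{4},\qquad n_+-n_-=\frac{p(\eta^2-1)}{2}.
\end{equation}
A flip changes $e_\pm$ by $O(d)$ and $n_\pm$ by $O(p)$. Expanding the log-gamma functions in \eqref{eq:posterior} therefore gives, for balanced $z$,
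\begin{equation}\label{eq:Delta}
\Delta_i(z):=\log\frac{\pi(z^i)}{\pi(z)}=-2z_i\hat F_i+O(d/p),
\end{equation}
where a hat denotes evaluation at $Q_\pm=\hat Q_\pm(z)$.

Call $(z,\theta)$ \emph{consistent} if $z$ is balanced and $|Q_\pm-\hat Q_\pm|\le q\ell/\sqrt{pd}$. Given a balanced $z$, the variables $Q_\pm$ are beta distributed. By \eqref{eq:beta}, consistency then fails with probability at most $e^{-c\ell^2}$.

Put $m_1=d^{-0.3}$. If $|m|\le2m_1$, then $|H|\le Cp\sqrt d$. So by \eqref{eq:mle}, consistent pairs with $|m|\le2m_1$ satisfy
\begin{equation}\label{eq:cons}
\begin{gathered}
|x|\le C_1\sqrt d,\qquad |r/q-1|\le C_1/\sqrt d,\\
x=\frac{(1+o(1))X}{1-\eta^4/p^2}+o(1),\qquad |r/q-1|\le\frac{C|X|\eta^2}{pd}+p^{-1/3},
\end{gathered}
\end{equation}
with a constant $C_1$ that we now fix. Define
\begin{gather*}
\cC=\{\xi^2+\eta^2\le\ell\},\qquad \cK=\{|m|\le m_1,\ |\eta|\le\sqrt p/2\},\\
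\Theta_\delta=\{1+\delta\le x\le C_1\sqrt d,\ |r/q-1|\le C_1/\sqrt d\},\qquad D(z,\theta)=\sum_i\sigma_i(z_i-\tanh F_i).
\end{gather*}
On $\Theta_\delta$, the quantities $|\gamma|$, $\|J^\circ\|$ and $\max_i\sum_jJ_{ij}^2$ are at most $Cx/\sqrt d$.

\begin{lemma}\label{lem:neg}
There is $c_1\in(0,1/5)$ such that the following holds w.h.p.\ for each fixed $\delta\in(0,1)$. Outside a negligible set, every pair with balanced $z$ is consistent and satisfies:
\begin{enumerate}[(a)]
\item if $x\le1-\delta$, then $z\in\cC$;
\item if $|m|\le2m_1$, then $\eta^2\le3\max\{x,0\}\xi^2+\ell$;
\item if $\xi^2\ge p^{0.9}$, then $H\ge c_1s\xi^2$;
\item if $z\in\cK$, $\theta\in\Theta_\delta$ and $\xi^2\ge p^{0.9}$, then $D^2\ge cp\xi^2$.
\end{enumerate}
In addition:
\begin{enumerate}[(a)]\setcounter{enumi}{4}
\item the set $\{r\in\cR,\ -C_1\sqrt d\le x\le1-\delta,\ z\notin\cC\}$ and the set of inconsistent pairs with $\xi^2+\eta^2\le2\ell$ have tiny $\mu$-mass;
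\item $\mu(\theta\in\Theta_\delta,\ \xi^2\le p^{0.9})\le\exp(p^{0.95})$ and $\mu(\theta\in\Theta_\delta,\ z\in\cK)\le e^p$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put
\[
\mathcal L=\frac{\Lik(z,\theta)}{\Lik_0(q)}=\prod_{i<j}\Big\{1+\bar A_{ij}\frac{Q_{z_iz_j}-q}{q(1-q)}\Big\},\qquad
x^\circ=\frac{s(Q_+-Q_-)}{2q(1-q)} .
\]
By \eqref{eq:beta}, $\mu\le p^C2^{-p}\mathcal L\,dQ_+dQ_-$. Since $\E\bar A_{ij}=s\sigma_i\sigma_j/p$ and $1+t\le e^t$,
\begin{equation}\label{eq:annealed}
\E\mathcal L\le p^Ce^{x^\circ\xi^2/2}\qquad\text{whenever }Q_\pm\le3a .
\end{equation}
The number $x^\circ$ has the sign of $x$, and $x^\circ=(1+o(1))x$ when $Q_\pm/q\to1$. The latter holds for consistent pairs with $\beta\to0$, because $q$ is within $o(q)$ of a weighted average of $Q_\pm$. We bound expected masses and apply Markov's inequality.

In (a) and in the first set of (e), we have $x^\circ\le1-\delta/2$. By \eqref{eq:subg}, the expected mass outside $\cC$ is at most $p^Ce^{-\delta\ell/8}$. If (b) fails, then $x^\circ\xi^2/2\le(\eta^2-\ell)/4$, and the expected mass is at most $p^Ce^{-\ell/4}$. Part (f) follows directly from \eqref{eq:annealed}. So does the bound $e^{C\sqrt d\,\ell}$ for the mass of the consistent pairs with $\xi^2+\eta^2\le2\ell$. Multiplying it by $2e^{-c\ell^2}$ proves the rest of (e).

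For (c), the case $H<-c_1s\xi^2$ forces $x<0$, so it is covered by (a). Suppose $|H|\le c_1s\xi^2$. Bounding the Kullback--Leibler divergence by the $\chi^2$ divergence and using \eqref{eq:mle}, we get
\[
\mu(z)\le2^{-p}\exp\{Cc_1^2s^2\xi^4/(pd)+C\ell^2\}.
\]
But $|H|\le c_1s\xi^2$ forces $z^\top Wz\le-s\xi^2/2$. By Bernstein's inequality, this has probability at most $\exp\{-cs^2\xi^4/(pd)\}$. For small $c_1$ the expected mass is tiny.

For (d), assume $m>0$ by symmetry. Write $F=xm\sigma+y$, so that $\|y\|^2\le Cpx^2/d$. Put $\Lambda=\min\{xm,1\}$ and $\Psi=\sum_i\sigma_i\tanh y_i$. Then
\[
-D=\sum_i\{\tanh(xm+\sigma_iy_i)-\tanh(\sigma_iy_i)\}-pm+\Psi .
\]
If $x\le d^{0.1}$, the sum is $(1-o(1))pxm$. If $x>d^{0.1}$, then $m=o(\Lambda)$, and the sum is at least $cp\Lambda$ because half of the $|y_i|$ are bounded. In both cases $|D|\ge2c_2p\Lambda-|\Psi|$ for some $c_2=c_2(\delta)>0$. Since $\Lambda\ge m$, it remains to show that $\{|\Psi|>c_2p\Lambda\}$ has tiny mass.

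Fix $(z,\theta)$ and tilt the law of the graph by $\mathcal L$. The edges remain independent. Their probabilities are $(1+O(d^{-1/2}))\E A_{ij}$ and depend only on $(\sigma_i\sigma_j,z_iz_j)$. Now $y_i$ is the sum of the independent terms $\beta W_{ij}z_j$ and of a constant that depends on $i$ only through $z_i$. Each term has mean and second moment $O(\beta q/\sqrt d)$. Adding or removing one term therefore changes the mean of $\tanh y_i$ by $O(\beta q/\sqrt d)$.

Within each block of $z$, the sizes of the two communities differ by $pm/2$. Match nodes that have equal $z_i$ and opposite $\sigma_i$. Two matched nodes have the same collection of summand laws, apart from $O(pm)$ terms. The $pm$ unmatched nodes have $|y_i|$ of mean at most $Cx/\sqrt d$. Thus the tilted mean of $\Psi$ is $O(pmx/\sqrt d)=o(p\Lambda)$.

One edge changes $\Psi$ by at most $2\beta$. Hence the edge-exposure martingale has increments at most $2\beta$ and total conditional variance at most $Cpd\beta^2$. Freedman's inequality \cite{Freedman} bounds the tilted probability of $|\Psi|>c_2p\Lambda$ by
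\[
2\exp\Big\{-\frac{c(p\Lambda)^2}{pd\beta^2+\beta p\Lambda}\Big\}\le2\exp\{-cp\min(dm^2,d/x^2)\}.
\]
Since $x\le C_1\sqrt d$ and $m\le m_1$, this exponent is of larger order than $x\xi^2\ge p^{0.9}$. Combining with \eqref{eq:annealed} proves (d).
\end{proof}

\section{Three inequalities for Ising models}\label{app:ising}

For a probability measure $\nu$ on $\{\pm1\}^p$, put $\cD_\nu(f)=\sum_{z,i}\min\{\nu(z),\nu(z^i)\}(\nabla_if(z))^2$. In the first two lemmas, $J$ is any symmetric matrix with zero diagonal.

\begin{lemma}\label{lem:poincare}
Let $\nu(z)\propto\exp(z^\top Jz/2+v^\top z)$. Suppose that $\lambda_{\max}(J)+\max_i\sum_jJ_{ij}^2\le1-\delta$ with $\delta>0$, and that $|(Jz+v)_i|\le C_0$ for all $z,i$. Then $\Var_\nu(f)\le C\cD_\nu(f)$, with $C$ depending only on $\delta$ and $C_0$.
\end{lemma}

\begin{proof}
Let $\mathsf Lf=\sum_iy_i$, where $y_i=c_i\nabla_if$ and $c_i=\{\nu(z^i)/\nu(z)\}^{1/2}$. This generator is $\nu$-reversible. For $i\ne j$, the number $\nu(z)c_ic_je^{J_{ij}z_iz_j}$ is the geometric mean of $\nu$ over the square obtained by flipping $i$ and $j$. The sum of $\nabla_if\nabla_jf$ over this square equals $(\nabla_i\nabla_jf)^2$. Hence $\nu(e^{J_{ij}z_iz_j}y_iy_j)\ge0$. Using $|e^t-1-t|\le t^2$ for $|t|\le1$, we obtain
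\[
\nu((\mathsf Lf)^2)\ge\nu\Big(\|y\|^2+\sum_{i\ne j}(1-e^{J_{ij}z_iz_j})y_iy_j\Big)\ge\delta\,\nu(\|y\|^2).
\]
Moreover, $\nu(\|y\|^2)=\sum_{z,i}\frac12\{\nu(z)+\nu(z^i)\}(\nabla_if)^2\ge2\nu(-f\mathsf Lf)$. So $\mathsf L$ has spectral gap at least $2\delta$. Finally, $\nu(-f\mathsf Lf)\le e^{C_0}\cD_\nu(f)$.
\end{proof}

The next lemma is the key estimate near $x=1$. Its bound has no factor of $p$.

\begin{lemma}\label{lem:smooth}
Suppose $\max_i\sum_j|J_{ij}|\le C_0$ and $\|J\|\le\epsilon$, where $\epsilon>0$ is small enough in terms of $C_0$. Let $\nu_\zeta(z)\propto\exp(z^\top Jz/2+\zeta\xi)$. For every symmetric matrix $B$ with zero diagonal and every real $\zeta$,
\[
|\nu_\zeta(z^\top Bz)-\nu_0(z^\top Bz)|\le12\|B\|\zeta^2 .
\]
\end{lemma}

\begin{proof}
The matrix $\mathsf K=J+2\epsilon\bI$ is positive definite. By the Riesz--Thorin theorem, its operator norms on $\ell^2$ and $\ell^4$ are at most $1/2$. Given $z$, draw $\phi\sim\mathsf N(\mathsf Kz,\mathsf K)$, and put $\psi=\phi+\zeta\sigma/\sqrt p$. Given $\phi$, the labels are independent with mean vector $y=\tanh\psi$. Thus $\nu_\zeta(z^\top Bz)=\E\,y^\top By$. The law of $\phi$ is the limiting law of the contractive diffusion
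\[
d\phi_t=(-\phi_t+\mathsf K\tanh\psi_t)\,dt+\sqrt{2\mathsf K}\,dB_t,\qquad\phi_0=0 .
\]
Use one Brownian motion for all $\zeta$, and let primes denote $\zeta$-derivatives. With coordinatewise products,
\[
\partial_t\phi'=-\phi'+\mathsf K(\sech^2\!\psi\cdot\psi'),\qquad
\partial_t\phi''=-\phi''+\mathsf K\{\sech^2\!\psi\cdot\phi''+\tanh''(\psi)\cdot(\psi')^2\}.
\]
The first equation gives $\|\phi'\|_4\le p^{-1/4}$, so $\|\psi'\|_4\le2p^{-1/4}$. The second then gives $\|\phi''\|_2\le4p^{-1/2}$. Therefore $\|y\|\le\sqrt p$, $\|y'\|\le2$ and $\|y''\|\le8p^{-1/2}$, so $|(y^\top By)''|\le24\|B\|$ at all times. The function $\zeta\mapsto\E\,y_t^\top By_t$ is even. Apply Taylor's formula and let $t\to\infty$.
\end{proof}

\begin{lemma}\label{lem:saddle}
Fix $\delta>0$. For $\theta\in\Theta_\delta$ and large $p$, there is a function $\Phi(\cdot,\theta)$ such that $\mu_\theta(f^2\Phi)\le\cD_{\mu_\theta}(f)$ for all $f$. It satisfies $\Phi\ge D^2/(32p)-C$ everywhere, and $\Phi\ge c$ where $\xi^2\le p^{0.9}$.
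\end{lemma}

\begin{proof}
Put $c_i=(1-z_i\tanh F_i)/2$, so that $D=2\sum_i\sigma_iz_ic_i$. The product $\mu_\theta(z)c_i(z)$ is invariant under flipping $i$, and is at most $\min\{\mu_\theta(z),\mu_\theta(z^i)\}$. Define
\[
\vartheta_i=\frac{\sigma_iz_i(D+\nabla_iD/2)}{4p},\qquad\Phi=\sum_ic_i(1-e^{-\vartheta_i}).
\]
Then $|\vartheta_i|\le1/2$, and $\vartheta_i$ changes sign when $i$ is flipped. The first claim follows by summing
\[
(\nabla_if)^2\ge f(z)^2(1-e^{-\vartheta_i})+f(z^i)^2(1-e^{\vartheta_i})
\]
against $\mu_\theta(z)c_i(z)/2$. Since $1-e^{-\vartheta_i}\ge\vartheta_i-\vartheta_i^2$ and $|\nabla_iD|\le C\sqrt d$,
\[
\Phi\ge\frac{D^2}{32p}+\frac1{8p}\sum_ic_i\sigma_iz_i\nabla_iD-o(1).
\]
Taylor's formula gives $\sigma_iz_i\nabla_iD=-2+2\sigma_i\sum_jJ_{ij}\sigma_j\sech^2F_j+O(x/\sqrt d)$. Let $\bar c$ and $\chi$ be the averages of $c_i$ and $\sech^2F_i$ over $i$. By \eqref{eq:J},
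\[
\Phi\ge\frac{D^2}{32p}+\frac{\bar c\,(x\chi-1)}4-\frac{Cx}{\sqrt d}-o(1).
\]
This proves the global bound. If $\xi^2\le p^{0.9}$, then $\|F\|^2/p\le Cx^2/d+o(1)$. Hence $\bar c\ge c$ and $\chi\ge\max\{c,\,1-Cx^2/d-o(1)\}$. It follows that $x\chi-1\ge cx$, and so $\Phi\ge c$.
\end{proof}

\section{The final approach to the true labels}\label{app:warm}

Let $k(z)=|\{i:z_i\ne\sigma_i\}|$ be the number of errors. Let $\cW$ be the set of balanced $z$ with $m\ge m_1/2$ and $H\ge c_1s\xi^2$. It contains every $z$ with $k\le p/4$.

\begin{lemma}\label{lem:land}
Uniformly over $z\in\cW$, at least $k/2$ of the wrong labels have $\Delta_i\ge0$, and
\begin{equation}\label{eq:land}
\sum_{i:\,z_i=\sigma_i}\min\{1,e^{\Delta_i}\}\le o(1)\,k+p^{-\epsilon_0}.
\end{equation}
Moreover, $\pi(\{\pm\sigma\})\to1$ in probability.
\end{lemma}

\begin{proof}
Fix a small $\epsilon>0$. Suppose first that $k\le\epsilon p$, and let $\mathcal S$ be the set of errors. All but $Ck/(\epsilon^2d)$ nodes satisfy $|(W\one_{\mathcal S})_i|\le\epsilon d$. For these nodes, $\sigma_i\hat F_i\ge\hat\beta(\Gamma_i-C\epsilon d)$. We have $\hat\beta\ge0.9\beta_*$ for small $\epsilon$, and $\Gamma_i\ge cd$ by \eqref{eq:graph}. So $2\sigma_i\hat F_i\ge\beta_*\Gamma_i+1$ for small $\epsilon$. The first two claims follow from \eqref{eq:Delta} and \eqref{eq:graph}.

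Now suppose $k>\epsilon p$, and put $\bar z=\eta/\sqrt p$. Then
\[
\hat F_i=\hat\beta\{sm\sigma_i+(Wz)_i+p(q-\tilde q)\bar z+o(1)\},
\]
with $\tilde q$ between $\hat Q_-$ and $\hat Q_+$. By \eqref{eq:mle}, $\hat\beta\ge cm^2$. By \eqref{eq:mle} and $m+|\bar z|\le1$,
\[
p|q-\tilde q|\,|\bar z|\le\frac{sm^2|\bar z|}{1-\bar z^2}+C\sqrt d\le\frac{sm}2+C\sqrt d .
\]
All but $Cp/(dm^2)=o(p)$ nodes satisfy $|(Wz)_i|\le sm/4$. For these, $\sigma_i\hat F_i\ge cdm^3\ge cd^{0.1}$. The first two claims follow again.

For the last claim, let $\pi_k$ be the posterior probability of exactly $k$ errors. Sum $\pi(z)$ over the flips that go from $z$ with $k+1$ errors to $k$ errors and have $\Delta_i\ge0$. The first two claims give $\pi_{k+1}(k+1)/2\le o(1)(k+1)\pi_k$, uniformly for $k+1\le p/4$. It remains to show that $\pi(|m|\le1/2)\to0$.

If $|m|\le1/2$, some block of $z$ contains at least $p/8$ nodes of each community. Let $\Lik_*$ be the true likelihood. Multiplying Hellinger affinities gives $\E\{\Lik(z,\theta)/\Lik_*\}^{1/2}\le e^{-cpd}$ for all $Q_\pm$. For each $z$, the estimate $(\hat Q_+,\hat Q_-)$ has at most $p^4$ possible values. A union bound and \eqref{eq:beta} show that w.h.p.\ $\pi(z)\le e^{-cpd}\pi(\sigma)$ for all such $z$. Summing over $z$ completes the proof.
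\end{proof}

Suppose that $h$ is bounded and non-decreasing. Then $\min\{1,u\}\le h(u)\le C\min\{1,u\}$. Put $\Sigma(z)=\sum_i\min\{1,e^{\Delta_i}\}$ and $j(z)=|\{i:\Delta_i\ge0\}|$. From \eqref{eq:kernel} we get
\begin{equation}\label{eq:twosided}
\frac{c\min\{1,e^{\Delta_i}\}}{p/N+\Sigma(z)+\Sigma(z^i)}\le\bP(z,z^i)\le C\min\{1,e^{\Delta_i}\}\min\Big\{\frac Np,\frac1{j(z)}\Big\}.
\end{equation}
The lower bound is Jensen's inequality, after bounding the maximum in \eqref{eq:kernel} by the sum. For the upper bound, that maximum is at least $\max\{1,S\}$. The sum $S$ dominates a binomial variable $S_0$ with parameters $N-1$ and $j/p$, and $\E(1+S_0)^{-1}\le p/(Nj)$.

\begin{lemma}\label{lem:descent}
Let $h$ be bounded and non-decreasing, and let $\tau_\cK$ be the exit time of the chain from $\cK$. Then
\[
\sup_{t\le p^3}\Pb(\tau_\cK\le t-p\ell,\ z_t\ne\pm\sigma)\to0 .
\]
\end{lemma}

\begin{proof}
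We may ignore visits to negligible sets before time $p^3$. By Lemma~\ref{lem:neg}(b) and \eqref{eq:cons}, the exit state has $\eta=o(\sqrt p)$, and hence $m_1<|m|\le2m_1$. Assume $m>0$ by symmetry. Each community then has $(1/4+o(1))p$ correct labels. By Lemma~\ref{lem:neg}(c), the chain stays in $\cW$ as long as it is balanced and $m\ge m_1/2$.

At a state of $\cW$ with $k\ge1$, we have $\Sigma(z),\Sigma(z^i)\le Ck$. This follows from \eqref{eq:land} if $k\le p/5$, and is trivial otherwise. By Lemma~\ref{lem:land} and \eqref{eq:twosided}, $k$ decreases with probability at least $c\min\{1,kN/p\}$ and increases with probability $o(\min\{1,kN/p\})$. So each move that the chain makes increases $k$ with conditional probability $o(1)$.

Consequently, w.h.p.\ there are $o(p)$ increases before $k$ reaches $0$, and $k$ never exceeds its initial value by $\log p$. Both blocks keep $(1/4-o(1))p$ nodes, so the chain stays in $\cW$. The mean of $k$ contracts by a factor $1-c/p$ per step. Hence $\sigma$ is reached within $p\ell$ steps w.h.p.

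An excursion from $\sigma$ exceeds $k=\log p$ with tiny probability, so we may kill the chain when this happens. Put $\varrho=\min\{1,N/p\}$. By \eqref{eq:twosided} and reversibility, $\bP(\sigma,\sigma^i)\le C\varrho\min\{1,e^{\Delta_i}\}$. Thus the drift of $k$ is at most $-c\varrho k/\log p+C\varrho p^{-\epsilon_0}$. The mean of $k$ for the killed chain stays below $Cp^{-\epsilon_0}\log p$, which tends to zero.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Every subsequence has a further subsequence along which, almost surely, \eqref{eq:graph} and the conclusions of Lemmas~\ref{lem:Z}, \ref{lem:neg} and~\ref{lem:land} hold for all rational $\delta$ and $L$. We may therefore treat the graphs as deterministic. Both $\pi$ and the law of $z_t$ are invariant under $z\mapsto-z$. So Lemma~\ref{lem:land} gives, uniformly in $t$,
\begin{equation}\label{eq:tv}
\TV(t)=\Pb(z_t\ne\pm\sigma)+o(1).
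\end{equation}

Let $\langle\cdot,\cdot\rangle$ be the inner product of $L^2(\mu)$, and put
\[
\cE(f,f')=T\langle f,(\bI-\bP)f'\rangle=\frac\kappa8\sum_{z,i}\mu(z)\,\alpha_i\,\nabla_if\,\nabla_if',\qquad\cE(f)=\cE(f,f).
\]
Fix $\lambda>0$ and define the resolvent $u=\{\lambda+T(\bI-\bP)\}^{-1}v_0$. Then $\lambda u\,d\mu$ is the law of $(z_G,\theta_G)$, where $G$ is an independent time with $\Pb(G\ge t)=(1+\lambda/T)^{-t}$. In particular $0\le u\le p^C$, and negligible sets have tiny mass under $u\,d\mu$. For every $f$,
\begin{equation}\label{eq:resolvent}
\lambda\langle u,f\rangle+\cE(u,f)=\E_zf .
\end{equation}
In Sections~\ref{subsec:energy}--\ref{subsec:lower}, $h$ need not be bounded.

\subsection{An energy bound}\label{subsec:energy}

Fix $L$ and $\delta$, and let $\cQ=\cR\times[-L,1-\delta]$. For $\theta\in\cQ$, Lemma~\ref{lem:poincare} applies to $\mu_\theta$. Linear forms have mean zero by symmetry. Applying the lemma to a linear form and then to its square gives $\mu_\theta((y^\top z)^4)\le C\|y\|^4$. With $g=\bar Az$, we have $\nabla_iH=-2z_ig_i$, and therefore
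\begin{equation}\label{eq:moments}
\mu_\theta(g_i^4)\le Cd^2,\qquad\Var_\theta(\eta^2)\le C,\qquad\Var_\theta(H)\le Cpd .
\end{equation}

By Lemma~\ref{lem:neg}(e) and \eqref{eq:cons}, the pairs with $\theta\in\cQ$ satisfy $z\in\cC$ and $X=x+o(1)$, apart from a set of tiny mass. At such $z$ and at its neighbors, \eqref{eq:Delta} and \eqref{eq:J} give $\max_i|\Delta_i|\le C$ and $\sum_i\Delta_i^2=o(p)$. Every non-decreasing balancing function satisfies $|\log h(e^\Delta)|\le|\Delta|$. So all weights in \eqref{eq:kernel} are bounded above and below, and
\[
|\alpha_i-1|\le C|\Delta_i(z)|+\frac Cp\sum_j\{|\Delta_j(z)|+|\Delta_j(z^i)|\}.
\]
Thus, uniformly in $N$,
\begin{equation}\label{eq:flat}
c\le\alpha_i\le C,\qquad\sum_i(\alpha_i-1)^2=o(p).
\end{equation}
Together with Lemma~\ref{lem:poincare}, this gives
\begin{equation}\label{eq:var}
\kappa\int_\cQ\Var_\theta(u)\,Z(\theta)\,d\theta\le C\cE(u)+o(1).
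\end{equation}
Differentiating $\mu_\theta$ and using \eqref{eq:moments}, we get
\begin{equation}\label{eq:deriv}
\partial_x\mu_\theta(u)=\Cov_\theta\big(u,\ H/s+\eta^2\partial_x\gamma/2\big),\qquad
(\partial_x\mu_\theta(u))^2\le C\kappa\Var_\theta(u).
\end{equation}

Put $U_p(x)=\int_\cR\mu_\theta(u)\pi_0(r)\,dr$. By Lemma~\ref{lem:Z}, \eqref{eq:var} and \eqref{eq:deriv},
\[
\int_{-L}^{1-\delta}(U_p^2+U_p'^2)\,dx\le C\{\langle u,u\rangle+\cE(u)\}+o(1).
\]
At $x=0$ the measure $\mu_\theta$ is uniform, so $\E_zu=(1+o(1))U_p(0)$. Take $L=\delta=1/2$. The one-dimensional Sobolev inequality and \eqref{eq:resolvent} with $f=u$ give $(\E_zu)^2\le C\,\E_zu+o(1)$. Hence
\begin{equation}\label{eq:energy}
\langle u,u\rangle+\cE(u)\le C .
\end{equation}
Along a subsequence, $U_p$ therefore converges to a function $U\ge0$, locally uniformly and weakly in $H^1_{\rm loc}(-\infty,1)$. Also $\int U\rho\le1/\lambda$.

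\subsection{The limiting equation}\label{subsec:equation}

We claim that for every $\varphi\in C_c^\infty(-\infty,1)$,
\begin{equation}\label{eq:weak}
\lambda\int U\varphi\rho+\int U'\varphi'\rho=\varphi(0).
\end{equation}
Choose $\cQ$ so that $(-L,1-\delta)$ contains the support of $\varphi$, and use $f=\varphi(X)\one_\cC$ in \eqref{eq:resolvent}. Since $\E_zX^2\le C/\kappa$, we have $\E_zf\to\varphi(0)$. By Lemmas~\ref{lem:Z} and~\ref{lem:neg}(e), $\langle u,f\rangle\to\int U\varphi\rho$.

In $\cE(u,f)$ we may discard sets of tiny mass, because $u\le p^C$. These include the relevant flips that cross the boundary of $\cC$. On the remaining pairs, $\theta\in\cQ$ and $\nabla_if=(\varphi'(x)+o(1))\nabla_iX$, where $\kappa(\nabla_iX)^2=8g_i^2/(pd)$. Moreover, the numbers $\alpha_i-\sech^2F_i$ are bounded and have mean square $o(1)$ over $i$, by \eqref{eq:flat} and $\|F\|^2=o(p)$. Two applications of the Cauchy--Schwarz inequality, with \eqref{eq:energy} and \eqref{eq:moments}, give
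\begin{equation}\label{eq:form}
\cE(u,f)=\int_\cQ\varphi'(x)\,\frac\kappa8\sum_i\mu_\theta(\sech^2\!F_i\,\nabla_iu\,\nabla_iX)\,Z(\theta)\,d\theta+o(1).
\end{equation}

Write $2H=\sum_ig_i(z_i-\tanh F_i)+R$, where $R=\sum_ig_i\tanh F_i$. Neither $g_i$ nor $F_i$ depends on $z_i$. Conditioning on the other labels in the $i$-th term yields
\begin{equation}\label{eq:stein}
\frac{\Cov_\theta(u,H)}{s}=\frac\kappa8\sum_i\mu_\theta(\sech^2\!F_i\,\nabla_iu\,\nabla_iX)+\frac{\Cov_\theta(u,R)}{2s}.
\end{equation}

We show that $\Var_\theta(R)\le Cp$. Put $y^{(1)}=\tanh F$ and $y^{(2)}=d^{-1}g\sech^2F$, coordinatewise. Since $|g_i|\le Cd$, Taylor's formula gives
\[
\nabla_jR=-2z_j(\bar Ay^{(1)}+dJy^{(2)})_j+O(1).
\]
For any vector $y$, both $\|\bar Ay\|^2$ and $\|dJy\|^2$ are at most $Cd\|y\|^2+Cd^2(\sigma^\top y)^2/p$. For $y=y^{(1)}$ and $y=y^{(2)}$, we have $\mu_\theta(\|y\|^2)\le Cp/d$. Also $\sigma^\top y$ is odd in $z$ and changes by $O(1)$ under a flip, so $\mu_\theta((\sigma^\top y)^2)\le Cp$ by Lemma~\ref{lem:poincare}. One more application of that lemma gives $\Var_\theta(R)\le Cp$.

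The last term of \eqref{eq:stein} is therefore $O(\{\kappa\Var_\theta(u)/d\}^{1/2})$, and so is the contribution of $\eta^2$ to \eqref{eq:deriv}. By \eqref{eq:var}, equation \eqref{eq:form} becomes
\[
\cE(u,f)=\int_\cQ\varphi'(x)\,\partial_x\mu_\theta(u)\,Z(\theta)\,d\theta+o(1)\to\int U'\varphi'\rho .
\]
This proves \eqref{eq:weak}.

The equation determines $U$ once a boundary value is known. Let $0<x_1\le1$, and let $\tau(x_1)$ be the hitting time of $x_1$ by \eqref{eq:sde}. Suppose that $U\in L^1(\rho)$ solves \eqref{eq:weak} on $(-\infty,x_1)$ and that $U(x_1-)=0$. Then
\begin{equation}\label{eq:identify}
\lambda\int_{-\infty}^{x_1}U\rho=1-\E e^{-\lambda\tau(x_1)}.
\end{equation}
Indeed, the resolvent density of the killed diffusion with respect to $\rho\,dx$ has all these properties and satisfies \eqref{eq:identify}. The difference $V$ of two solutions satisfies $(\rho V')'=\lambda\rho V$ and $V(x_1-)=0$. If $V\ne0$, then after a change of sign there is a point where $V>0$ and $V'<0$. To its left, $\rho V'\le-c$. Hence $V(x)\rho(x)\ge c/|x|$ as $x\to-\infty$, which contradicts integrability.

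\subsection{Proof of part (i)}\label{subsec:lower}

Fix $\delta\in(0,1)$, and kill the chain at its exit time $\tau_\Omega$ from $\Omega=\cC\cap\{X<1-\delta\}$. Let $u$ be the resolvent of the killed chain, extended by zero. Then \eqref{eq:resolvent} holds for all $f$ supported on $\Omega$. The arguments of Sections~\ref{subsec:energy} and~\ref{subsec:equation} use only such $f$, provided that $\varphi$ is supported in $(-\infty,1-\delta)$.

By \eqref{eq:cons}, consistent pairs with $z\in\Omega$ have $r\in\cR$ and $x\le1-\delta+o(1)$. So the continuous limit $U$ vanishes on $[1-\delta,1)$. By \eqref{eq:tail}, \eqref{eq:energy} and the Cauchy--Schwarz inequality, the contribution of $x\le-L$ to $\int u\,d\mu$ vanishes as $L\to\infty$. Therefore, by \eqref{eq:identify},
\[
1-\E(1+\lambda/T)^{-\tau_\Omega}=\lambda\int u\,d\mu\to1-\E e^{-\lambda\tau(1-\delta)} .
\]
This holds for every $\lambda>0$, so $\tau_\Omega/T$ converges in law to $\tau(1-\delta)$. Since $\pm\sigma\notin\Omega$, part (i) follows from \eqref{eq:tv} by letting $\delta\to0$.

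\subsection{The region above the critical point}

From now on $h$ is bounded, and $u$ is the resolvent of the unkilled chain. This covers $N=1$, where the kernel does not depend on $h$. By \eqref{eq:twosided}, $\mu(z)\alpha_i(z)\ge c\min\{\mu(z),\mu(z^i)\}$. So for every decomposition $\mu=\int\nu\,M(d\nu)$ into probability measures,
\begin{equation}\label{eq:dom}
\kappa\int\cD_\nu(f)\,M(d\nu)\le C\cE(f).
\end{equation}

For $K\ge1$, put $f_K=(\sqrt u-e^{-K})_+$. Then
\begin{equation}\label{eq:budget}
f_K^2\le u\le2f_K^2+2e^{-2K},\qquad\cE(f_K)\le CK .
\end{equation}
To prove the last bound, let $\tilde u$ be $u$ clipped to $[e^{-2K},1]$. The function $2K+\log\tilde u$ takes values in $[0,2K]$, so \eqref{eq:resolvent} gives
\[
4\cE(\sqrt{\tilde u})\le\cE(\tilde u,\log\tilde u)\le\cE(u,\log\tilde u)\le2K .
\]
Now $f_K=\sqrt{\tilde u}-e^{-K}+(\sqrt u-1)_+$. The last term is a Lipschitz function of $u$, so \eqref{eq:energy} controls it.

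Fix $\delta\in(0,1)$. We claim that
\begin{equation}\label{eq:super}
\int_{\theta\in\Theta_\delta}u\,d\mu\to0 .
\end{equation}
By Lemma~\ref{lem:descent} and $p\ell=o(T)$, we have $\Pb(z_G\notin\cK\cup\{\pm\sigma\})\to0$. Consistent pairs with $z=\pm\sigma$ have $x\asymp d$, so they are not in $\Theta_\delta$. Thus, up to mass $o(1)$ under $u\,d\mu$, we may restrict to the set $\mathcal B$ of pairs with $\theta\in\Theta_\delta$ and $z\in\cK$ that satisfy Lemma~\ref{lem:neg}(d). Since $\Phi\ge-C$ everywhere, Lemma~\ref{lem:saddle}, \eqref{eq:dom} and \eqref{eq:budget} give
\[
\int_{\mathcal B}f_K^2\Phi\,d\mu\le CK/\kappa+o(1).
\]
On $\mathcal B$ we have $\Phi\ge c$, and $\Phi\ge cp^{0.9}$ where $\xi^2\ge p^{0.9}$. Use $K=p^{0.95}$ on $\{\xi^2\le p^{0.9}\}$ and $K=p$ on its complement. In both cases the integral of $f_K^2$ tends to zero. The integral of $e^{-2K}$ tends to zero by Lemma~\ref{lem:neg}(f). This proves \eqref{eq:super}.

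\subsection{The critical region}

In this subsection the constants do not depend on $\delta$. For $r\in\cR$ and $x\in[1/2,2]$, extend $\mu$ by drawing $\zeta\sim\mathsf N(x\xi,x)$ given $(z,\theta)$. The conditional law of $z$ becomes
\[
\mu_{\theta,\zeta}(z)\propto\exp(z^\top J^\circ z/2+\zeta\xi).
\]
By \eqref{eq:factor}, the density of $(\theta,\zeta)$ is $\pi_0(r)e^{V}$, where
\[
e^{V(\theta,\zeta)}=(2\pi x)^{-1/2}e^{\omega-\zeta^2/(2x)}\,\E_z\big[I_x(z)\,e^{-x\xi^2/2+\gamma\eta^2/2+\zeta\xi}\big].
\]
Here $J^\circ$ has bounded absolute row sums, and $\|J^\circ\|+\|\partial_xJ^\circ\|\le C/\sqrt d$. So Lemma~\ref{lem:poincare} applies for $|\zeta|\le\sqrt p$. It shows that the score $z^\top(\partial_xJ^\circ)z/2$ has variance at most $C\kappa$. Writing $\bar f=\mu_{\theta,\zeta}(f)$, we obtain from \eqref{eq:dom}
\begin{equation}\label{eq:hs}
\int_{|\zeta|\le\sqrt p}\big\{(\partial_x\bar f)^2+\kappa\Var_{\theta,\zeta}(f)\big\}\,\pi_0e^V\,d\theta\,d\zeta\le C\cE(f).
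\end{equation}

\emph{The boundary condition.} For $|\zeta|\le1$, symmetry and Lemma~\ref{lem:Z} with $y=-x$ give $e^V\ge c$. Put
\[
\tilde U_p(x)=\frac12\int_{-1}^1\int_\cR\bar u\,\pi_0\,dr\,d\zeta .
\]
By \eqref{eq:hs} and \eqref{eq:energy}, $\tilde U_p$ is bounded in $H^1[1/2,2]$. So it has a continuous uniform limit along a subsequence. By \eqref{eq:super}, this limit vanishes on $(1,2]$. The conditional variance of $\bar u$ given $\theta$ is at most $\Var_\theta(u)$, so by \eqref{eq:var} the limit equals $U$ on $[1/2,1)$. Therefore
\begin{equation}\label{eq:bc}
U(1-)=0 .
\end{equation}

\emph{The time spent near $x=1$.} By Lemma~\ref{lem:neg}(b),(c) and \eqref{eq:cons}, pairs with $z\in\cK$ and $x\le2$ satisfy
\begin{equation}\label{eq:range}
\xi^2+\eta^2\le C\kappa\quad\text{and}\quad r\in\cR
\end{equation}
outside a negligible set. For $x\in[1/2,2]$ we then also have $\zeta^2\le C_2\kappa$ for some constant $C_2$, except with tiny probability. Let $\mathcal S_\delta=\{r\in\cR,\ |x-1|\le\delta,\ \zeta^2\le C_2\kappa\}$. We claim that for small fixed $\delta$ and large $p$,
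\begin{equation}\label{eq:strip}
\int_{\mathcal S_\delta}u\,d\mu\le C\delta^{1/4}.
\end{equation}

For $|x-1|\le\delta\le1/20$, we have $\E[e^{-8\delta\zeta^2}\mid z,\theta]\le e^{-2\delta\xi^2}$. So Lemma~\ref{lem:Z} with $y=-4\delta$ gives
\begin{equation}\label{eq:level}
\mu(\mathcal S_\delta\cap\{\zeta^2\le M\})\le C\sqrt\delta\,e^{8\delta M}\qquad\text{for all }M>0 .
\end{equation}
By \eqref{eq:energy} and the Cauchy--Schwarz inequality, the part $\zeta^2\le1/\delta$ contributes at most $C\delta^{1/4}$ to \eqref{eq:strip}.

For larger $\zeta$ we use the slope of $V$. Lemma~\ref{lem:Z} gives $|\partial_xV(\theta,0)|\le C$. Lemma~\ref{lem:smooth}, applied to $J^\circ$ with $B=\partial_xJ^\circ/2$, then gives
\[
\partial_xV(\theta,\zeta)=\partial_xV(\theta,0)+\frac{\zeta^2}{2x^2}+O\Big(\frac{\zeta^2}{\sqrt d}\Big)\ge\frac{\zeta^2}{10}\qquad\text{for }\zeta^2\ge1/\delta,
\]
if $\delta$ is small. Suppose $\psi$ vanishes at $x=1/2$ and $x=2$. Integration by parts gives $\int\psi^2(\partial_xV)e^Vdx=-2\int\psi\psi'e^Vdx$, and hence
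\[
\int\psi^2e^V\,dx\le400\,\zeta^{-4}\int\psi'^2e^V\,dx .
\]
Apply this to $\psi=\chi_0(x)\bar f$, where $\chi_0$ is a fixed smooth cutoff equal to $1$ on $[3/4,3/2]$. Let $\mathcal S_{\delta,M}=\mathcal S_\delta\cap\{M\le\zeta^2\le2M\}$, where $M\ge1/\delta$. Using \eqref{eq:hs}, we obtain
\[
\int_{\mathcal S_{\delta,M}}f^2\,d\mu\le C(M^{-2}+\kappa^{-1})\,\cE(f)+CM^{-2}\langle f,f\rangle .
\]
Take $f=f_K$ with $K=16\delta M$. By \eqref{eq:budget} and \eqref{eq:level},
\[
\int_{\mathcal S_{\delta,M}}u\,d\mu\le C\Big(\frac\delta M+\frac{\delta M}\kappa+\frac1{M^2}+\sqrt\delta\,e^{-16\delta M}\Big).
\]
The sum over $M=2^j/\delta\le C_2\kappa$, $j\ge0$, is at most $C\sqrt\delta$. This proves \eqref{eq:strip}.

\subsection{Proof of part (ii)}

Split $\int_{z\in\cK}u\,d\mu$ according to $x$, using \eqref{eq:cons} and \eqref{eq:range}. The range $[-L,1-\delta]$ contributes $\int_{-L}^{1-\delta}U\rho+o(1)$. The range $x<-L$ is controlled by \eqref{eq:tail} and \eqref{eq:energy}, the range $|x-1|\le\delta$ by \eqref{eq:strip}, and the range $x>1+\delta$ by \eqref{eq:super}. Let $L\to\infty$ and $\delta\to0$. By \eqref{eq:bc} and \eqref{eq:identify},
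\[
\Pb(z_G\in\cK)=\lambda\int_{z\in\cK}u\,d\mu\to1-\E e^{-\lambda\tau}.
\]
By Lemma~\ref{lem:descent} and $p\ell=o(T)$, the left side equals $\Pb(\tau_\cK>G)+o(1)$. Since $\lambda$ is arbitrary, $\tau_\cK/T$ converges in law to $\tau$. Finally, Lemma~\ref{lem:descent} gives, for $t\le p^3$,
\[
\Pb(\tau_\cK>t)\le\Pb(z_t\ne\pm\sigma)\le\Pb(\tau_\cK>t-p\ell)+o(1).
\]
Part (ii) follows from \eqref{eq:tv} and the continuity of the law of $\tau$. \qed

\section{Proof of Theorem~\ref{thm:all}}\label{app:all}

Let $\bP$ be any $\pi$-reversible single-flip kernel. A uniform labeling lies in $\mathcal B_0=\cC\cap\{X\le1/4\}$ with probability $1-o(1)$. By \eqref{eq:graph}, a flip changes $X$ by at most $C/\kappa$. So a chain that travels from $\mathcal B_0$ to $\pm\sigma$ must enter one of the sets
\[
\mathcal B_1=\{\xi^2+\eta^2\le2\ell,\ 0.5<X\le0.6\},\qquad
\mathcal B_2=\{\ell<\xi^2+\eta^2\le2\ell,\ X\le0.6\}.
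\]
By \eqref{eq:cons}, consistent pairs over these sets have $r\in\cR$ and $-C_1\sqrt d\le x\le2/3$. Lemmas~\ref{lem:Z} and~\ref{lem:neg}(e) show that $\mu(\mathcal B_1)\le C$ and that $\mu(\mathcal B_2)$ is tiny. Since $\bP^tv_0\le p^C$, the chain enters $\mathcal B_2$ before time $p^3$ with tiny probability.

The Hamming distance between $\mathcal B_0$ and $\mathcal B_1$ is at least $c\kappa$. We use Carne's formula \cite{Carne}, $\bP^t=\E\,\mathsf T_{|S_t|}(\bP)$, where $S_t$ is simple random walk on the integers and $\mathsf T_j$ is the Chebyshev polynomial of degree $j$. The operator $\mathsf T_j(\bP)$ has norm at most $1$ on $L^2(\mu)$, and it enlarges supports by Hamming distance at most $j$. Therefore
\[
\Pb(z_0\in\mathcal B_0,\ z_t\in\mathcal B_1)=\langle v_0\one_{\mathcal B_0},\bP^t\one_{\mathcal B_1}\rangle
\le p^C\,\Pb(|S_t|\ge c\kappa)\le2p^Ce^{-c^2\kappa^2/(2t)} .
\]
For a small constant $c'$, the sum over $t\le c'\kappa^2/\log p$ tends to zero. Since $\kappa\asymp p/\log p$, the chain avoids $\pm\sigma$ for order $p^2/\log^3p$ steps with probability $1-o(1)$. By Lemma~\ref{lem:land}, $\pi(\{\pm\sigma\})\to1$, and the theorem follows. \qed

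\end{document}
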